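# How Many Repro Samples Cover a Ranking? Finite-Sample Guarantees and a Cube Law for Simulated Rank Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertainty in a ranking is often assessed by perturbing the estimated scores with fresh model noise and ranking them again. This produces the candidate set of the Repro Samples Method and the parametric bootstrap rank intervals used in league tables. These intervals are known to undercover near ties. We show that their failure is bounded. For symmetric log-concave noise, we prove a finite-sample bound on their average noncoverage that holds for all scores and any number $K$ of populations. With homoscedastic Gaussian noise, the worst-case average coverage of nominal 95% intervals lies between 73.4% and 74.3%, and multiplying the normal quantile by about $\sqrt3$ repairs it. We also find the exact limit of the worst-case simultaneous coverage. The ranges of the simulated ranks cover all $K$ true ranks after order $K^3/\log K$ draws, with an explicit constant. The exponent becomes $1+2\kappa^2$ when the standard errors may differ by a factor $\kappa$. In contrast, the true rank vector itself appears only after $K!\,e^{K/2+O(\sqrt K)}$ draws in the worst case.

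**Key words:** Repro samples; Candidate set; Bootstrap rank intervals; Near ties; Average coverage; Least favourable configuration.

## 1 Introduction

A hospital or school placed tenth in a league table might well have been placed third or thirtieth. A common way to convey this is to simulate: add artificial errors to the estimated scores, rebuild the table many times, and report the positions that each institution takes. Readers treat the resulting intervals as statements about the true ranks. It therefore matters how often they are right when many institutions perform almost equally well.

Chandra and Xie (2025) use this simulation within the repro samples framework of Xie and Wang (2022). They collect the rank vectors from $V$ draws into a *candidate set* and intersect their confidence set with it. The result can cover only what the draws have reached. This paper asks what $V$ draws are guaranteed to reach when nothing is assumed about the gaps between the scores.

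### 1.1 Challenges in Simulation-Based Rank Inference

A simulated score contains two layers of noise, one real and one artificial. The simulated table is therefore more dispersed than the true one, and a population must travel further than its own error to regain its true position. This extra distance depends on all the unknown scores, and for a single population it can grow without bound as $K$ increases. Arguments based on bootstrap consistency do not help, because consistency fails near ties.

### 1.2 Main goal of the paper

We seek the worst-case coverage of simulated rank intervals, and the number of draws needed to reach a prescribed coverage. We consider four targets: most of the ranks, one prespecified rank, all ranks simultaneously, and the rank vector itself.

### 1.3 Existing Approaches to Simulated Rank Intervals

Goldstein and Spiegelhalter (1996) popularized simulated rank intervals, and Zhang et al. (2014) proposed a simultaneous version. They remain a baseline for machine learning leaderboards (Neuhof and Benjamini, 2026). Hall and Miller (2009) and Xie, Singh and Zhang (2009) showed that the ordinary bootstrap fails under ties and near ties, and proposed modified procedures. The two layers of noise already appear in the limit theorems of Hall and Miller. Klein et al. (2020) and Mogstad et al. (2024) obtain valid intervals by a different route, through simultaneous inference on the scores or their differences.

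The closest work is Al Mohamad, Goeman and van Zwet (2022; Section 5 of the arXiv version). On the evidence of simulations, they take the all-tied configuration to be least favourable and recalibrate the method of Zhang et al. there. They observe that, with unequal variances, the worst arrangement puts the most precise populations at the two ends. They also find that the recalibration becomes infeasible beyond 30 to 50 populations. For intervals with a nonrandom tail level, Theorem 2 below proves asymptotic forms of both worst-case observations and gives the growth of the cost.

Average coverage is an established criterion in smoothing and empirical Bayes inference (Nychka, 1988; Armstrong, Kolesár and Plagborg-Møller, 2022). The latter authors bound it using moments of the unknown biases. Here a classical rearrangement inequality takes the place of the moment conditions. We know of no earlier proof of a coverage guarantee for ordinary simulated rank intervals that is uniform in both the scores and $K$.

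### 1.4 Main Contributions

First, we bound the average noncoverage for every $K$ and every score vector, and show that for equal scales the bound is sharp at small levels (Theorem 1). Second, we determine the limiting worst-case simultaneous coverage under Gaussian noise, allowing unequal variances (Theorem 2). Third, we find the threshold at which the candidate set captures the whole rank vector (Theorem 3). For Gaussian noise with equal variances, the answers are as follows, with $\lambda=-\log(1-\alpha)$.

| Target, at level $1-\alpha$ | Worst-case number of draws |
|---|---|
| The ranks, on average over populations | bounded in $K$ |
| One prespecified rank | $K^{2+o(1)}$ |
| All ranks simultaneously | $\sim\dfrac{2\sqrt3\,\Gamma(4/3)^3}{\pi\lambda^3}\,\dfrac{K^3}{\log K}$ |
| The rank vector itself | $K!\,e^{K/2+O(\sqrt K)}$ |

### 1.5 Sample Data and Model Setup

We observe
$$Y_k=\theta_k+\sigma_kU_k,\qquad k=1,\dots,K.$$
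The scales $\sigma_k$ are known. The $U_k$ are i.i.d. with known distribution function $F$, whose density $f$ is symmetric, log-concave and positive on $\mathbb R$. The Gaussian case is Example 2.1 of Chandra and Xie (2025).

After relabelling and rescaling, the parameter space is
$$\Theta_K=\{(\boldsymbol\theta,\boldsymbol\sigma):\ \theta_1\le\dots\le\theta_K,\ \ 1\le\sigma_k\le\kappa\},$$
and the true rank of population $k$ is $k$. The probabilities studied below are continuous in $\boldsymbol\theta$, so restricting to distinct scores changes no infimum or supremum.

A repro sample is an independent copy $\boldsymbol U^\star$ of $\boldsymbol U$. It gives scores and ranks
$$\theta_k^\star=Y_k+\sigma_kU_k^\star,\qquad R_k^\star=\#\{j:\theta_j^\star\le\theta_k^\star\}.$$
By symmetry, adding or subtracting $U_k^\star$ makes no difference. The law of $\boldsymbol\theta^\star$ is also the parametric bootstrap law and the flat-prior posterior.

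The candidate set $\mathcal C_V$ consists of the rank vectors of $V$ independent draws. Chandra and Xie also allow a discordance filter that discards some draws. We work without it. A filter only shrinks $\mathcal C_V$, so our lower bounds on $V$ hold with any filter.

### 1.6 Notations

We write $\mathbb P_\star$ and $\mathbb E_\star$ for integration over the repro samples alone. Put $\bar F=1-F$ and $z_\beta=\bar F^{-1}(\beta)$. Let $W=U_1+U_2$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\Gamma$ is the gamma function.

## 2 Methodology Developments and Theories

For $0<\beta<1/2$, the *percentile interval* of nominal level $1-2\beta$ is
$$I_k^\beta=\{r:\ \mathbb P_\star(R_k^\star\le r)>\beta,\ \ \mathbb P_\star(R_k^\star\ge r)>\beta\}.$$
Its Monte Carlo version $J_k^{V,j}$ runs from the $j$th smallest to the $j$th largest of the $V$ simulated ranks of population $k$. The *range interval* $J_k^V=J_k^{V,1}$ is the smallest interval containing the $k$th coordinates of $\mathcal C_V$. All proofs are in the Appendix.

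### 2.1 Finite-Sample Coverage of Simulated Rank Intervals

**Two error functions:** Extend the right tail of $F$ by its tangent at zero:
$$\Psi(x)=\begin{cases}\bar F(x),&x\ge0,\\ \tfrac12-f(0)x,&x<0,\end{cases}\qquad\psi_z(d)=\max\{\Psi(z+d),\Psi(z+d/\kappa)\}.$$
Both functions are convex and decreasing, and $\Psi\ge\bar F$. Define
$$a(z)=2\,\mathbb P(\kappa U_1+\kappa U_2+U_3>z),\qquad b(z)=2\,\mathbb E\,\psi_z(\kappa W).$$
The formula for $b$ is used when $f(0)z\ge1/2$; otherwise we set $b(z)=2$. For Gaussian noise, the condition holds at every nominal level of 80% or more.

**Theorem 1.** *Let $z=z_\beta$ satisfy $f(0)z\ge1/2$.*

*(a) For every $K$ and every $(\boldsymbol\theta,\boldsymbol\sigma)\in\Theta_K$,*
$$\frac1K\sum_{k=1}^K\mathbb P(k\notin I_k^\beta)\ \le\ \frac2K\sum_{k=1}^K\mathbb E\,\psi_z(\sigma_kW)\ \le\ b(z).\tag{1}$$

*(b) Let $\kappa=1$. At $\boldsymbol\theta=\boldsymbol0$, the left side of (1) tends to $a(z)$ as $K\to\infty$. Moreover, $b(z)/a(z)\to1$ as $z\to\infty$.*

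**Interpretation:** The nominal error rate is $\mathbb P(|U_1|>z)$. With equal scales, the worst actual error rate is essentially $\mathbb P(|U_1+U_2+U_3|>z)$. One of the three terms is the population's own error. The other two are the real and artificial errors that displace the position it must regain. A single position can be displaced much further, but no configuration can do this to many positions at once.

**Corollary 1.** *Let $Z_{V,j}$ be the $j$th largest of $V$ independent draws from $F$, where $j\le V/2$. Throughout $\Theta_K$,*
$$\frac1K\sum_{k=1}^K\mathbb P(k\notin J_k^{V,j})\le\mathbb E\,b(Z_{V,j}).$$
*The intervals $I_k^\beta$ have simultaneous coverage at least $1-Kb(z_\beta)$, and the intervals $J_k^{V,j}$ have simultaneous coverage at least $1-K\,\mathbb E\,b(Z_{V,j})$.*

**Choice of the level:** To guarantee average coverage $1-\alpha$, choose $\beta$ with $b(z_\beta)\le\alpha$. For simultaneous coverage, require $b(z_\beta)\le\alpha/K$. The only computation is a one-dimensional integral against the law of $W$.

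### 2.2 Simultaneous coverage and the number of repro samples

Let the noise be standard Gaussian, and put
$$\gamma=1+2\kappa^2.$$
Then $a(z)=2\bar\Phi(z/\sqrt\gamma)$. The inequalities
$$\bar\Phi(z+d)\le\psi_z(d)\le\bar\Phi(z+d)+\phi(0)(-z-d)_++\bar\Phi(z)$$
give $0\le b(z)-a(z)=O(e^{-z^2/(2\gamma-2)})$. Together with Mills' ratio, this shows that as $\beta\to0$,
$$b(z_\beta)\sim a(z_\beta)\sim2\sqrt\gamma\,\beta^{1/\gamma}\{4\pi\log(1/\beta)\}^{-\kappa^2/\gamma}.\tag{2}$$
With equal variances, the worst actual error rate is thus roughly the cube root of the nominal one.

**Theorem 2.** *Let the noise be Gaussian. Fix $\kappa\ge1$ and $\lambda\in(0,\infty)$, and let $K\to\infty$.*

*(a) If $2K\bar\Phi(z_\beta/\sqrt\gamma)\to\lambda$, then*
$$\inf_{\Theta_K}\mathbb P(k\in I_k^\beta\text{ for all }k)\to e^{-\lambda}.$$

*(b) If*
$$V\sim\frac{\{2\sqrt\gamma\,\Gamma(1+1/\gamma)\,K/\lambda\}^{\gamma}}{(4\pi\gamma\log K)^{\kappa^2}},\tag{3}$$
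*then*
$$\inf_{\Theta_K}\mathbb P(k\in J_k^V\text{ for all }k)\to e^{-\lambda}.$$

*Both limits are attained at $\boldsymbol\theta=\boldsymbol0$, with $\sigma_k=1$ for the $\lfloor K/\log K\rfloor$ populations at each end and $\sigma_k=\kappa$ for the rest.*

Coverage increases with $V$, so (3) is asymptotically both necessary and sufficient. Covering one prespecified rank saves one power of $K$.

**Proposition 1.** *Let the noise be Gaussian and $V=K^{\rho+o(1)}$. Then $\inf_{\Theta_K}\min_k\mathbb P(k\in J_k^V)$ tends to $1$ if $\rho>2\kappa^2$, and to $0$ if $\rho<2\kappa^2$.*

### 2.3 Reproducing the full rank vector and discussion

The range intervals may use different draws to cover different ranks. The event $(1,\dots,K)\in\mathcal C_V$ requires a single draw to get every rank right.

**Theorem 3.** *Let the noise be Gaussian and $\kappa=1$. If*
$$\log V=\log K!+\frac K2+x\sqrt{\frac{3K}2}+o(\sqrt K)$$
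*for a fixed $x\in\mathbb R$, then $\inf_{\Theta_K}\mathbb P\{(1,\dots,K)\in\mathcal C_V\}\to\Phi(x)$.*

**Interpretation:** Near ties, finding the true ranking by repro sampling is exponentially slower than listing all $K!$ permutations. The draws are attracted to the observed order, which there reflects only noise. A candidate set of polynomial size can therefore support uniformly valid rank intervals, but it cannot be a uniformly valid set of rank vectors.

**Dependence on $V$:** Lemma 2 of Chandra and Xie (2025) states a Monte Carlo error of the form $e^{-c_0V}$. Its proof bounds $\mathbb E(1-p)^V$ above by $(1-\mathbb Ep)^V$, where $p$ is the conditional probability of reproducing the ranking. Jensen's inequality gives the reverse bound. For $K=2$ and unit Gaussian noise, $p=\Phi\{(Y_2-Y_1)/\sqrt2\}$ has essential infimum zero, so the error is not exponentially small at any $\boldsymbol\theta$. At $\theta_1=\theta_2$ it equals $1/(V+1)$. Our results do not use that lemma.

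## 3 Case Studies and Numerical Illustrations

### 3.1 Gaussian Populations with Equal Variances

For $\kappa=1$,
$$b(z)=2\bar\Phi(z/\sqrt3)+2\int_0^\infty\{\phi(0)-\phi(x)\}\,\bar\Phi\{(z+x)/\sqrt2\}\,dx.$$
By Theorem 1, the infimum of the average coverage over all $K$ and $\boldsymbol\theta$ lies between $1-b(z)$ and $1-a(z)$. The table gives numerical values of these two expressions, rounded outwards.

| Nominal level | $z$ | $1-b(z)$ | $1-a(z)$ |
|---|---|---|---|
| 90% | 1.645 | 0.643 | 0.658 |
| 95% | 1.960 | 0.734 | 0.743 |
| 99% | 2.576 | 0.860 | 0.864 |
| 99.935% | 3.410 | 0.950 | 0.952 |

The last row is a recalibration that guarantees 95% average coverage for every league table in this model.

### 3.2 Unequal Variances and Laplace Noise

Unequal variances are costly. If standard errors may differ by a factor of two, then $\gamma=9$, and simultaneous coverage takes order $K^9/(\log K)^4$ draws. A precisely measured population receives small perturbations, so it seldom passes its noisy competitors.

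Heavier tails are more forgiving. For standard Laplace noise with $\kappa=1$, the nominal error rate is $e^{-z}$, whereas $a(z)=e^{-z}(1+5z/8+z^2/8)$. The worst-case inflation is only of the order of a squared logarithm of the nominal rate.

### 3.3 Length of the Recalibrated Intervals

The tail levels required above are very small, but the intervals remain informative.

**Proposition 2.** *Let the noise be Gaussian, $\kappa=1$ and $\theta_k=k\delta$ for a fixed $\delta>0$. As $z=z_\beta\to\infty$, uniformly in $K$ and $k$,*
$$\mathbb P\big\{|r-k|\le(z+3z^{3/4})/\delta\ \text{ for all }r\in I_k^\beta\big\}\to1.$$

At the simultaneous calibration $b(z)=\alpha/K$, the half-width is therefore at most $(1+o_p(1))\sqrt{6\log K}/\delta$. Tukey's intervals and those of Klein et al. (2020) separate two populations only when their observed scores differ by $(1+o(1))\sqrt{8\log K}$. Away from the ends of the table, the recalibrated intervals are thus asymptotically at most $\sqrt3/2$ times as long. Those methods also cover every admissible rank of exactly tied populations, which is a stronger requirement than ours. We make no claim of optimal length.

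## 4 Conclusion

Simulated rank intervals have finite-sample guarantees with no separation between the scores. Their worst-case error is governed by a sum of three noise variables. Under homoscedastic Gaussian noise, this gives a $\sqrt3$ correction for average coverage and a cubic number of draws for simultaneous coverage.

Some questions remain. At a fixed level, we have bracketed the worst-case average coverage but not found its exact value. Our guarantees assume independent errors, known scales and no discordance filter. Unbalanced regression designs and Plackett–Luce data would require control of the displacement of positions under dependent errors.

## 5 Appendix

### Proofs

Put $P_k^-=\mathbb P_\star(R_k^\star\le k)$ and $P_k^+=\mathbb P_\star(R_k^\star\ge k)$. Then $k\notin I_k^\beta$ exactly when $P_k^-\le\beta$ or $P_k^+\le\beta$. Changing all signs and reversing the labels exchanges the two cases. We call this *reflection*.

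Let $M_k$ be the $k$th smallest of $\{\theta_j^\star:j\ne k\}$, with $M_K=\infty$. Then $R_k^\star\le k$ exactly when $\theta_k^\star<M_k$. Integrating out $U_k^\star$ gives
$$P_k^-=\mathbb E_\star F\{(M_k-\theta_k)/\sigma_k-U_k\}.\tag{4}$$

For $\boldsymbol w\in\mathbb R^K$, define the displacement of position $k$ by
$$D_k(\boldsymbol w)=(\boldsymbol\theta+\boldsymbol w)_{(k)}-\theta_k,$$
where $(k)$ denotes the $k$th smallest coordinate. It is nondecreasing in each $w_j$. The first lemma is classical (Lorentz, 1953).

**Lemma 1.** *For convex $\psi$, $\ \sum_k\psi\{D_k(\boldsymbol w)\}\le\sum_k\psi(w_k)$.*

*Proof.* Let $\boldsymbol x=\boldsymbol\theta+\boldsymbol w$, and suppose that $i<j$ and $x_i>x_j$. The numbers $x_j-\theta_i$ and $x_i-\theta_j$ lie between $x_j-\theta_j$ and $x_i-\theta_i$, and have the same sum. Exchanging $x_i$ and $x_j$ therefore does not increase $\sum_k\psi(x_k-\theta_k)$. Finitely many such exchanges sort $\boldsymbol x$. ∎

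**Lemma 2.** *Let $z=z_\beta$ satisfy $f(0)z\ge1/2$. If a random variable $D$ and a number $t$ satisfy $\mathbb EF(D-t)=\beta$, then $\bar F(t)\le\mathbb E\Psi(z+D)$.*

*Proof.* Suppose first that $t\ge-z$. Put $c=f(t)/f(z)$ and $g(x)=\bar F(t+x)+cF(x-z)$. Then
$$g'(x)=f(x-z)\Big\{c-\frac{f(x+t)}{f(x-z)}\Big\}.$$
The ratio is nonincreasing in $x$ by log-concavity, and equals $c$ at $x=0$ by symmetry. Hence $g(x)\ge g(0)=\bar F(t)+c\beta$. Substitute $x=D-t+z$ and take expectations. This gives $\bar F(t)\le\mathbb E\bar F(z+D)\le\mathbb E\Psi(z+D)$.

Suppose next that $t<-z$, so that $\mathbb EF(z+D)\le\beta$. Put $c=f(0)/f(z)\ge1$ and $g=\Psi+cF$. We have $g'(x)=cf(x)-f(0)$ for $x<0$, and $g'(x)=(c-1)f(x)$ for $x\ge0$. Thus $g$ is minimized at $-z$, where it equals $\frac12+f(0)z+c\beta\ge1+c\beta$. Evaluating at $z+D$ and taking expectations gives $\mathbb E\Psi(z+D)\ge1$. ∎

For $\boldsymbol u\in\mathbb R^K$, let $D_k^\star(\boldsymbol u)$ be $D_k(\boldsymbol w)$ evaluated at $w_j=\sigma_j(u_j+U_j^\star)$. Define $t_k(\boldsymbol u,\beta)$ as the unique solution $t$ of
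$$\mathbb E_\star F\{D_k^\star(\boldsymbol u)/\sigma_k-t\}=\beta.$$

**Lemma 3.** *The function $t_k(\boldsymbol u,\beta)$ is nondecreasing in each $u_j$, and it has the following properties.*

*(i) If $u_j\le U_j$ for all $j\ne k$, then $P_k^-\le\beta$ implies $U_k\ge t_k(\boldsymbol u,\beta)$, whatever the value of $u_k$.*

*(ii) If $z=z_\beta$ satisfies $f(0)z\ge1/2$, then*
$$\sum_k\bar F\{t_k(\boldsymbol u,\beta)\}\le\sum_k\mathbb E_\star\psi_z\{\sigma_k(u_k+U_k^\star)\}.$$

*Proof.* Monotonicity is inherited from $D_k$. The $k$th smallest element of a list cannot increase when entries are lowered or a new entry is added. Under the condition in (i), therefore, $M_k-\theta_k\ge D_k^\star(\boldsymbol u)$, and (i) follows from (4).

By Lemma 2 and $1\le\sigma_k\le\kappa$,
$$\bar F\{t_k(\boldsymbol u,\beta)\}\le\mathbb E_\star\Psi\{z+D_k^\star(\boldsymbol u)/\sigma_k\}\le\mathbb E_\star\psi_z\{D_k^\star(\boldsymbol u)\}.$$
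Sum over $k$ and apply Lemma 1 to obtain (ii). ∎

**Proof of Theorem 1.** (a) Apply Lemma 3(i) with $\boldsymbol u$ obtained from $\boldsymbol U$ by replacing $U_k$ with an independent copy. This vector is independent of $U_k$ and has the law of $\boldsymbol U$. Hence $\mathbb P(P_k^-\le\beta)\le\mathbb E\bar F\{t_k(\boldsymbol U,\beta)\}$. Lemma 3(ii) now gives
$$\sum_k\mathbb P(P_k^-\le\beta)\le\sum_k\mathbb E\psi_z(\sigma_kW)\le\frac K2\,b(z).\tag{5}$$
The last step holds because $s\mapsto\mathbb E\psi_z(sW)$ is convex and even, and so nondecreasing for $s\ge0$. Reflection gives the same bound for $P_k^+$.

(b) Let $G$ be the distribution function of $W$. Fix $p\in(0,1)$ and take $k=\lceil pK\rceil$. At $\boldsymbol\theta=\boldsymbol0$, $M_k$ is an order statistic of $K-1$ independent copies of $W$, so $M_k\to G^{-1}(p)$ in probability. By (4), $P_k^-=F\{G^{-1}(p)-U_k\}+o_p(1)$. It follows that
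$$\mathbb P(P_k^-\le\beta)\to\bar F\{z+G^{-1}(p)\}.$$
The integral of this limit over $p$ is $a(z)/2$. The two kinds of miss are disjoint, since $P_k^-+P_k^+\ge1>2\beta$. Bounded convergence and reflection prove the first claim.

For the second claim, note that $0\le b(z)-a(z)\le2f(0)\,\mathbb E(W-z)_+$. The density of $W$ is log-concave, so its hazard rate increases to a limit $\ell\in(0,\infty]$. In particular, $\mathbb E(W-z)_+=O\{\mathbb P(W>z)\}$. By Fatou's lemma,
$$\liminf_{z\to\infty}\frac{\mathbb P(W+U_3>z)}{\mathbb P(W>z)}\ge\mathbb E\big[e^{\ell U_3};\,U_3>0\big].$$
The right side is infinite if $\ell=\infty$. If $\ell<\infty$, then $\mathbb P(W>x)\ge\frac12e^{-\ell x}$ for $x\ge0$. Thus $(\mathbb Ee^{\ell U_3})^2=\mathbb Ee^{\ell W}=\infty$, and the right side is again infinite. Hence $b(z)-a(z)=o\{a(z)\}$. ∎

**Proof of Corollary 1.** Let $B$ be the $j$th smallest of $V$ uniform variables, independent of the data. Given the data, fewer than $j$ draws satisfy $R_k^\star\le k$ with probability $\mathbb P(B\ge P_k^-\mid\boldsymbol Y)$. Also, $z_B$ has the law of $Z_{V,j}$. Apply (5) conditionally on $B$, using the trivial bound $K$ when $b(z_B)=2$, and then use reflection. The simultaneous statements are union bounds. ∎

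From now on the noise is Gaussian. For $\beta\ge1$, set $z_\beta=t_k(\boldsymbol u,\beta)=-\infty$, so that $a(z_\beta)=b(z_\beta)=2$.

**Lemma 4.** *Under the condition of Theorem 2(a), let $B=\beta$. Under (3), let $B$ be either $\mathrm{Beta}(1,V)$ or exponential with mean $(1+o(1))/V$. In each case:*

*(i) $K\,\mathbb E\,a(z_B)\to\lambda$;*

*(ii) $K\,\mathbb E\,h(B)\to0$ for every bounded $h$ with $h(t)=o\{a(z_t)\}$ as $t\to0$;*

*(iii) $K\,\mathbb E\,b(z_B)\to\lambda$.*

*Proof.* Only random $B$ needs an argument. For fixed $t_0>0$, $\mathbb P(B>t_0)$ is exponentially small in $V$. By (2), $a(z_{x/V})/a(z_{1/V})\to x^{1/\gamma}$. The function $t\mapsto a(z_t)$ is increasing and concave on $(0,1/2]$, so this ratio is at most $\max(1,x)$ for $x\le V/2$. The density of $VB$ tends to $e^{-x}$ and is eventually at most $2e^{-x/2}$. Dominated convergence gives
$$\mathbb E\,a(z_B)\sim\Gamma(1+1/\gamma)\,a(z_{1/V}).$$
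Now (i) follows from (2), (3) and $\log V\sim\gamma\log K$. For (ii), split the expectation at a small $t_0$. For (iii), take $h(t)=b(z_t)-a(z_t)$. ∎

We use Harris's (1960) inequality in the following form. If events are all increasing, or all decreasing, in a finite family of independent real variables, then the probability of their intersection is at least the product of their probabilities.

**Proof of Theorem 2.** Steps 1–4 bound the coverage from below, uniformly over $\Theta_K$. Step 5 gives the matching upper bound.

*Step 1: reduction to independent levels.* In case (b), take a Poisson number of draws with mean $V'=V-V^{2/3}$. This number exceeds $V$ with probability $o(1)$. Given the data, the counts of the different rank vectors are independent. The $2K$ events "some draw has $R_k^\star\le k$" and "some draw has $R_k^\star\ge k$" are increasing in these counts. By Harris's inequality, they all occur with conditional probability at least $\prod_{k,\pm}(1-e^{-V'P_k^\pm})$.

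The coverage is therefore at least
$$\mathbb P(P_k^\pm>B_k^\pm\text{ for all }k\text{ and both signs})-o(1),\tag{6}$$
where the $B_k^\pm$ are i.i.d. exponential with mean $1/V'$ and independent of the data. In case (a), (6) holds with $B_k^\pm=\beta$. In either case, let $B$ have the common law of the levels.

*Step 2: truncated thresholds.* Fix constants $A>L>0$, and let $\boldsymbol U'$ be an independent copy of $\boldsymbol U$. Let $\boldsymbol u^{(k)}$ have coordinates $\min(U_j,L)$ for $j\ne k$, and $\min(U_k',L)$ in position $k$. Put $T_k^-=t_k(\boldsymbol u^{(k)},B_k^-)$, which is independent of $U_k$. By Lemma 3(i), $P_k^-\le B_k^-$ implies $U_k\ge T_k^-$. Define $T_k^+$ by reflection, and set
$$E_k^-=\{U_k\ge\max(T_k^-,A)\},\qquad E_k^+=\{-U_k\ge\max(T_k^+,A)\}.$$
The event in (6) occurs if no $E_k^\pm$ occurs and every $T_k^\pm\ge A$.

For nonnegative nonincreasing $g$, we have $g(L)\Phi(L)\le\mathbb E[g(U_1);U_1\le L]$. Consequently,
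$$\mathbb E\,g\{\min(U_1,L)\}\le\mathbb E\,g(U_1)/\Phi(L).\tag{7}$$
The law of $(\boldsymbol u^{(k)},B_k^-)$ does not depend on $k$. Lemma 3(ii), (7) and Lemma 4 thus give
$$\sum_{k,\pm}\mathbb P(E_k^\pm)\le\sum_{k,\pm}\mathbb E\,\bar\Phi(T_k^\pm)\le\frac{K\,\mathbb E\,b(z_B)}{\Phi(L)}\to\frac\lambda{\Phi(L)}.\tag{8}$$

*Step 3: small thresholds are negligible.* Consider a fixed level $\beta$ with $z=z_\beta\ge A+1$, so that $\bar\Phi(z-1)\ge2\beta$. If $t_k(\boldsymbol u,\beta)<A$, then $\mathbb E_\star\Phi\{D_k^\star(\boldsymbol u)/\sigma_k-A\}\le\beta$. By Markov's inequality, $D_k^\star(\boldsymbol u)/\sigma_k<A+1-z$ with $\mathbb P_\star$-probability at least $1/2$. Since $\sigma_k\ge1$ and $A+1-z\le0$, we obtain
$$\mathbb I\{t_k(\boldsymbol u,\beta)<A\}\le2\,\mathbb E_\star\{A+2-z-D_k^\star(\boldsymbol u)\}_+.$$
Apply Lemma 1 and (7), and increase each $\sigma_k$ to $\kappa$ as in (5). This gives
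$$\frac1K\sum_k\mathbb P\{t_k(\boldsymbol u^{(k)},\beta)<A\}\le4\,\mathbb E(\kappa W-z+A+2)_+.$$
As $\kappa W$ has variance $\gamma-1$, the right side is $o\{a(z)\}$. For $z<A+1$, bound the left side by $1$. Lemma 4(ii) and reflection yield $\sum_{k,\pm}\mathbb P(T_k^\pm<A)\to0$, uniformly over $\Theta_K$.

*Step 4: positive dependence.* Let $\xi_j$ be $U_j$ clipped to $[-L,L]$, and let $X_j=(|U_j|-L)_+$. Condition on $\boldsymbol\xi$, $\boldsymbol U'$ and the levels. The $X_j$ are then independent. Moreover,
$$\min(U_j,L)=\xi_j-X_j\,\mathbb I\{\xi_j=-L\},$$
so $T_k^-$ is nonincreasing in $\boldsymbol X$. Therefore
$$E_k^-=\{\xi_k=L,\ L+X_k\ge\max(T_k^-,A)\}$$
is increasing in $\boldsymbol X$. Reflection only relabels the $X_j$, so $E_k^+$ is increasing as well.

The conditional probabilities $\pi_k^\pm$ of these events are at most $\eta=\bar\Phi(A)/\bar\Phi(L)<1$. Apply Harris's inequality, then the bound $1-\pi\ge e^{-\pi/(1-\eta)}$ for $0\le\pi\le\eta$, and then Jensen's inequality:
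$$\mathbb P(\text{no }E_k^\pm\text{ occurs})\ge\mathbb E\prod_{k,\pm}(1-\pi_k^\pm)\ge\exp\Big\{-\frac1{1-\eta}\sum_{k,\pm}\mathbb P(E_k^\pm)\Big\}.$$
Combine this with (6), (8) and Step 3. Letting $K\to\infty$, then $A\to\infty$, then $L\to\infty$ shows that the lower limit of the worst-case coverage is at least $e^{-\lambda}$.

*Step 5: the least favourable configuration.* Take the configuration in the theorem. Put $m=\lfloor K/\log K\rfloor$, $n=K-2m$ and $k_0=\lceil(\log K)^2\rceil$. Unconditionally, the simulated scores of the $n$ middle populations are i.i.d. $N(0,2\kappa^2)$. Let $N_k$ be the $k$th smallest of them, so that $M_k\le N_k$ for $k\le m$.

Fix $\epsilon\in(0,1)$, and put $q_k=\sqrt2\,\kappa\,\Phi^{-1}\{(1+\epsilon)k/n\}$. The binomial Chernoff bound gives
$$\mathbb P(N_k>q_k)\le e^{-\epsilon^2k/4},\qquad k_0\le k\le m.\tag{9}$$
This is eventually smaller than any fixed negative power of $K$, whereas $1/\beta$ and $V$ are $K^{\gamma+o(1)}$. Outside an event of probability $o(1)$, the following therefore holds for all $k_0\le k\le m$.

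- In case (a), Markov's inequality gives $\mathbb P_\star(N_k>q_k)\le\epsilon\beta$. Thus $P_k^-\le\Phi(q_k-U_k)+\epsilon\beta$, and rank $k$ is missed if $U_k\ge q_k+z_{(1-\epsilon)\beta}$.
- In case (b), $N_k\le q_k$ in every draw. Thus rank $k$ is missed if $U_k+U_k^\star>q_k$ in every draw.

Each of these sufficient events involves only the noise of population $k$. They are therefore independent over $k$, and independent of their reflections at the other end of the table. Put $Z=z_{(1-\epsilon)\beta}$ in case (a) and $Z=Z_{V,1}$ in case (b). The $k$th event has probability $H\{(1+\epsilon)k/n\}$, where
$$H(p)=\mathbb E\,\bar\Phi\{Z+\sqrt2\,\kappa\,\Phi^{-1}(p)\}.$$
Let $p_0=(1+\epsilon)k_0/n$ and $p_1=(1+\epsilon)m/n$. Since $H$ is decreasing, the coverage is at most
$$\exp\Big\{-\frac{2n}{1+\epsilon}\int_{p_0}^{p_1}H(p)\,dp\Big\}+o(1).\tag{10}$$

We have $2\int_0^1H=\mathbb E\,a(Z)$, so it remains to bound the omitted parts of the integral. Let $c=\sqrt{2\log K}$, and choose $\sqrt{\gamma-1}<s<s'<\sqrt\gamma$. In case (a), $Z\ge s'c$ for large $K$. In case (b), $\mathbb P(Z<s'c)\le\exp(-K^{\gamma-s'^2+o(1)})$. Hence, up to terms that are $o(1/K)$,
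$$\int_0^{p_0}H\le\mathbb P(\kappa W<-sc)+p_0\,\bar\Phi\{(s'-s)c\}\le K^{-s^2/(\gamma-1)}+p_0K^{-(s'-s)^2},$$
$$\int_{p_1}^1H\le\bar\Phi\big\{s'c-O(\sqrt{\log\log K})\big\}=K^{-s'^2+o(1)}.$$
Both bounds are $o(1/K)$.

Finally, $K\,\mathbb E\,a(Z)$ tends to $(1-\epsilon)^{1/\gamma}\lambda$ in case (a), by (2), and to $\lambda$ in case (b), by Lemma 4. Let $K\to\infty$ and then $\epsilon\to0$ in (10). ∎

**Proof of Proposition 1.** Put $w_j=\sigma_j(U_j+U_j^\star)$. Then $M_k-\theta_k\ge D_k(\boldsymbol w)\ge\min_jw_j$, and
$$\mathbb P\big(\min_jw_j<-2\kappa\sqrt{\log K}\big)\le K\,\bar\Phi(\sqrt{2\log K})\to0.$$
By Markov's inequality and (4), with probability tending to one,
$$P_k^-\ge\tfrac12\Phi\big(-2\kappa\sqrt{\log K}-U_k\big)=K^{-2\kappa^2+o_p(1)}.$$
This holds uniformly in $k$ and over $\Theta_K$, and likewise for $P_k^+$. If $\rho>2\kappa^2$, then $\mathbb E(1-P_k^\pm)^V\to0$.

Conversely, use the configuration of Step 5. By (9), with probability tending to one, every draw contains a middle population with simulated score at most $q_{k_0}=-(2\kappa+o(1))\sqrt{\log K}$. All $V$ simulated scores of population 1 are at least $-(\sqrt{2\rho}+o_p(1))\sqrt{\log K}$. If $\rho<2\kappa^2$, then with probability tending to one it never receives rank 1. ∎

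**Proof of Theorem 3.** Let $C=\{\boldsymbol x:x_1\le\dots\le x_K\}$. This is a convex cone containing $\boldsymbol\theta$, so $\boldsymbol U+\boldsymbol U^\star\in C$ implies $\boldsymbol\theta^\star\in C$. The infimum is therefore attained at $\boldsymbol\theta=\boldsymbol0$. There the coverage is $\mathbb E\{1-(1-p)^V\}$, with $p=\mathbb P_\star(\boldsymbol U+\boldsymbol U^\star\in C)$.

Let $\tilde{\boldsymbol U}=\boldsymbol U-\bar U\boldsymbol1$, and let $\boldsymbol N$ be an independent sorted standard normal sample of size $K$. Since $C$ is invariant under shifts along $\boldsymbol1$, expanding the Gaussian density gives Hoeffding's (1951) rank formula
$$K!\,p=e^{-\|\tilde{\boldsymbol U}\|^2/2}\,\mathbb E_{\boldsymbol N}\,e^{\langle\tilde{\boldsymbol U},\boldsymbol N\rangle}.\tag{11}$$
For $\boldsymbol v\perp\boldsymbol1$, write $Q(\boldsymbol v)=\|\tilde{\boldsymbol U}\|^2/2-\langle\tilde{\boldsymbol U},\boldsymbol v\rangle$. Jensen's inequality gives $-\log(K!\,p)\le Q(\mathbb E\boldsymbol N)$.

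For the opposite bound, let $\mu_i=K\int_{(i-1)/K}^{i/K}\Phi^{-1}(t)\,dt$. Then $\boldsymbol\mu\perp\boldsymbol1$, $\|\boldsymbol\mu\|^2\le K$, and
$$s_j:=\sum_{i>j}\mu_i=K\phi\{\Phi^{-1}(j/K)\}.$$
By (11), integrating first over $\boldsymbol U$,
$$\mathbb E\big[K!\,p\,e^{Q(\boldsymbol\mu)}\big]=\mathbb E\,e^{\|\boldsymbol N-\bar N\boldsymbol1-\boldsymbol\mu\|^2/2}=\frac{K!\,e^{\|\boldsymbol\mu\|^2/2}}{(2\pi)^{K/2}}\int_Ce^{-K\bar x^2/2-\langle\boldsymbol x,\boldsymbol\mu\rangle}\,d\boldsymbol x.$$
Change variables to $\bar x$ and the gaps $x_{j+1}-x_j$. The Jacobian is one, and $\langle\boldsymbol x,\boldsymbol\mu\rangle=\sum_js_j(x_{j+1}-x_j)$. The integral is thus $(2\pi/K)^{1/2}\prod_{j<K}s_j^{-1}$, and the expectation equals
$$K!\,K^{1/2-K}\exp\Big\{\frac12\|\boldsymbol\mu\|^2+\frac12\sum_{j<K}\Phi^{-1}(j/K)^2\Big\}.$$
Compare each term of the last sum with the average of $(\Phi^{-1})^2$ over the adjacent interval of length $1/K$ on the side away from $1/2$. This shows that the sum is at most $K$. Since $K!\le eK^{K+1/2}e^{-K}$, the expectation is at most $eK$. By Markov's inequality, with probability tending to one,
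$$Q(\boldsymbol\mu)-2\log K\le-\log(K!\,p)\le Q(\mathbb E\boldsymbol N).\tag{12}$$

We have $\|\boldsymbol\mu\|^2/K\to1$ by $L^2$ approximation, and $\|\mathbb E\boldsymbol N\|^2/K\to1$ by Hoeffding (1953). For either vector $\boldsymbol v$, rotation invariance shows that $Q(\boldsymbol v)$ has the law of $\frac12\chi^2_{K-2}+\frac12\zeta^2-\|\boldsymbol v\|\zeta$, with $\zeta$ an independent standard normal variable. Hence $\{Q(\boldsymbol v)-K/2\}/\sqrt{3K/2}$ converges in law to $N(0,1)$.

By (12), $\log(Vp)/\sqrt{3K/2}$ converges in law to $N(x,1)$. The inequalities $1-e^{-Vp}\le1-(1-p)^V\le\min(1,Vp)$ complete the proof. ∎

**Proof of Proposition 2.** Put $s=z^{3/4}$, $r=k-\lceil(z+3s)/\delta\rceil$ and $n=\lfloor s/(2\delta)\rfloor$. By reflection, it suffices to show that $\mathbb P_\star(R_k^\star\le r)=o_p(\beta)$. We may assume $r\ge1$. First,
$$\mathbb P_\star(\theta_k^\star\le\theta_r+s)\le\Phi(-z-2s-U_k)=o_p(\beta).$$
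If $\theta_k^\star>\theta_r+s$ and $R_k^\star\le r$, then at least $n$ of the populations $j\le r+n$ satisfy $\theta_j^\star>\theta_r+s$. Unconditionally, these events are independent, and their probabilities sum to at most
$$\omega=\sum_{i\ge0}\bar\Phi\{(s/2+i\delta)/\sqrt2\}=O(e^{-s^2/16}).$$
At least $n$ of them occur with probability at most $\omega^n$. For large $z$ this is at most $e^{-c_\delta z^{9/4}}=o(\beta)$, where $c_\delta>0$ depends only on $\delta$. By Markov's inequality, the conditional probability given the data is $o_p(\beta)$. ∎
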